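# On the value of the shocks in the Wiener disorder problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Sezer's version of the Wiener disorder problem, the drift of a Wiener process can change only at the arrival times of an observed Poisson process of shocks. An observer who cannot see the shocks faces Shiryaev's classical problem. We ask how much detection delay the first observer saves at the same false alarm probability. Let $p$ be the probability that a given shock causes the change. We prove a Wald-type identity that gives the minimal delay up to an explicit error of order $p^2$. We show that the shocks reduce the mean alarm time at most by the factor $p/|\log(1-p)|$, which is best possible. We then find the saving as $p\to0$, uniformly in the drift and the arrival rate. When the signal is weak on the time scale of the shocks and strong on the time scale of the disorder, the saving is one sixth of the mean time between shocks, whatever the drift and the false alarm probability.

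*AMS subject classifications.* Primary 62L10; secondary 62L15, 60G40.

*Key words and phrases.* Sequential change detection, value of information, exponential functionals.

## 1. Introduction

Let a system be hit by shocks at the arrival times $T_1<T_2<\cdots$ of a Poisson process $N$ with rate $\lambda$. Each shock damages the system with probability $p\in(0,1)$, independently of everything else. At the time $\Theta$ of the first damage, an observed Wiener process $X$ acquires a drift $\mu\neq0$. For $\alpha\in(0,1)$, put

$$
D(\alpha):=\inf\{\mathbb E(\tau-\Theta)^+:\ \mathbb P\{\tau<\Theta\}\le\alpha\},\tag{1.1}
$$

where $\tau$ ranges over the stopping times of $(X,N)$. Let $D_0(\alpha)$ be the same infimum over the stopping times of $X$ alone. Our subject is the *saving*

$$
\Delta(\alpha):=D_0(\alpha)-D(\alpha)\ge0,
$$

which measures what a record of the shocks is worth.

The optimal rules are known in both problems. Since $\Theta$ is exponential with rate $\lambda p$, the problem without $N$ is that of Shiryaev [9]. The problem with $N$ was solved by Sezer [8], who adapted the method of [3] to construct the Bayes risk by iterating a free-boundary problem. The error bound after $n$ iterations is $(1-p)^n$, so the construction says least when damage is rare. The two observers are compared in [8] through one numerical example.

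The shock model was introduced by Moustakides [7] under a Lorden-type criterion. There both observers have closed-form run lengths, and the comparison is direct. For Bayesian problems, general asymptotic theory gives the leading term of the delay as $\alpha\to0$ [1]. In discrete time it also gives higher-order terms for large thresholds [6, 10, 11], with constants that usually have to be computed numerically. To our knowledge, no formula or sharp bound for $\Delta$ has been given.

We first prove two results that involve no limit. Proposition 4.1 expresses $D(\alpha)$ through the law of a single random variable, with an explicit error of order $p^2$. Proposition 4.2 shows that the mean alarm time with the shocks is at least $p/|\log(1-p)|$ times the mean alarm time without them, and that this factor cannot be improved.

We then determine the saving for small $p$. Two ratios matter:

$$
\varepsilon:=\frac{\mu^2}{2\lambda}\qquad\text{and}\qquad \Lambda:=\frac{2\lambda p}{\mu^2},\qquad\text{so that }\varepsilon\Lambda=p .
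$$

The first is the information that the drift supplies between two shocks. The second compares the time scale $2/\mu^2$ of detection with the mean time to damage. Proposition 5.3 states that, for fixed $\alpha$ and uniformly in $\mu$ and $\lambda$,

$$
\frac{\lambda\,\Delta(\alpha)}{1-\alpha}=g(\varepsilon)+\theta(\alpha,\Lambda)-\frac16+o(1)\qquad\text{as }p\to0.\tag{1.2}
$$

The left-hand side is the saving in delay given no false alarm, measured in mean inter-arrival times. The function $\theta$ is an explicit integral, and $g$ is read off a linear differential equation. They satisfy

$$
0<g<\tfrac16<\theta,\qquad g(0+)=\theta(\alpha,0+)=\tfrac16 .
$$

Thus the shocks are worth $1/(6\lambda)$ units of time throughout the range $\lambda p\ll\mu^2\ll\lambda$.

Writing a risk as the expectation of a convex function of the stopped statistic is the "parking" method of [12], applied to Wiener disorder problems in [2]. Here the chain rule for relative entropy supplies such a function in spite of the jumps. The constant $H$ of Section 5.2 is the analogue, for Poisson times, of the constant $C_\infty$ in [10]. Reducing a Poissonian random recursion to a second-order equation for its transform, as in Appendix A, is a device that goes back to [5].

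Section 2 recalls the two optimal rules. Section 3 proves the identity for the mean alarm time, and Section 4 derives the nonasymptotic results. Section 5 establishes (1.2). Two longer computations are placed in the appendices.

## 2. Problem description

Let $W$ be a Wiener process, and let $\mathbb P\{\zeta=n\}=p(1-p)^{n-1}$ for $n\ge1$, with $W$, $N$ and $\zeta$ independent. Set $\Theta:=T_\zeta$ and $X_t:=W_t+\mu(t-\Theta)^+$. We write

$$
\kappa:=\mu^2/2,\qquad \nu:=\lambda p,\qquad \rho:=-\log(1-p),\qquad b:=1-\alpha,
$$

so that $\varepsilon=\kappa/\lambda$ and $\Lambda=\nu/\kappa$. If $\alpha\ge1-p$, stopping at $T_1$ gives $D(\alpha)=0$. We therefore assume $\alpha<1-p$.

Let $\mathbb F=\{\mathcal F_t\}$ be the filtration of $(X,N)$, and let $\Pi_t:=\mathbb P\{\Theta\le t\mid\mathcal F_t\}$. Let $\Pi^0_t$ be the corresponding probability given $X$ alone. Both processes start at $0$. With $\mathbb S(\pi):=\pi+p(1-\pi)$, their generators are

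$$
\begin{aligned}
\mathcal Lf(\pi)&=\kappa\pi^2(1-\pi)^2f''(\pi)+\lambda[f(\mathbb S(\pi))-f(\pi)],\\
\mathcal L_0f(\pi)&=\kappa\pi^2(1-\pi)^2f''(\pi)+\nu(1-\pi)f'(\pi).
\end{aligned}
$$

We use the following two published results.

- ([9], Section 4.4.) The time $\tau_0:=\inf\{t:\Pi^0_t\ge b\}$ has finite mean and false alarm probability $\alpha$, and it attains $D_0(\alpha)$.
- ([8], Sections 2 and 5.) For some $r\in(0,1)$, the time $\tau_*:=\inf\{t:\Pi_t\ge r\}$ has finite mean and false alarm probability $\alpha$, and it attains $D(\alpha)$.

**Remark 2.1.** The process $1_{\{\Theta\le t\}}-\nu(t\wedge\Theta)$ is a martingale in the filtration generated by $X$, $N$ and $1_{\{\Theta\le\cdot\}}$. Hence every $\mathbb F$-stopping time with finite mean satisfies

$$
\mathbb E(\tau-\Theta)^+=\mathbb E\tau-\mathbb P\{\Theta\le\tau\}/\nu .\tag{2.1}
$$

In particular, $\Delta(\alpha)=\mathbb E\tau_0-\mathbb E\tau_*$.

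**Remark 2.2.** We have $r\ge(b-p)/(1-p)$. Moreover, if $f$ is twice continuously differentiable and $(1-\pi)^2|f''(\pi)|\le C$ on $[r,\mathbb S(r)]$, then

$$
|\mathbb Ef(\Pi_{\tau_*})-f(b)|\le\frac{Cp^2}{8(1-p)^2}.\tag{2.2}
$$

*Proof.* The variable $\Pi_{\tau_*}$ has mean $b$ and lies in $[r,\mathbb S(r)]$. Thus $b\le\mathbb S(r)$, which is the first claim. Its variance is at most $p^2(1-r)^2/4$, and $1-\pi\ge(1-p)(1-r)$ on this interval. Taylor's formula at $b$ gives (2.2). ∎

## 3. An identity for the mean alarm time

Let $\mathbb Q$ be the law of $(X,N)$ when the drift is present from time zero, and put $L_t:=\exp\{\mu X_t-\kappa t\}$. Under $\mathbb Q$, the process $1/L$ has the law of $\exp\{\mu W_t-\kappa t\}$ and is independent of $N$. Define

$$
A:=\sum_{n\ge1}\frac{p(1-p)^{n-1}}{L_{T_n}},\qquad
K(\pi):=\mathbb E_{\mathbb Q}\big[(\pi+(1-\pi)A)\log(\pi+(1-\pi)A)\big].
$$

Then $\mathbb E_{\mathbb Q}A=1$. Since $\mathbb E_{\mathbb Q}[L_t^{-1}\log L_t^{-1}]=\kappa t$, Jensen's inequality gives $0\le K\le\kappa/\nu$. For $\pi\in[0,1)$, set

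$$
m(\pi):=\frac{K(\pi)-K(0)-\log(1-\pi)+2\kappa\pi/\nu}{\kappa+\lambda\rho}.\tag{3.1}
$$

**Proposition 3.1.** *Every $\mathbb F$-stopping time with finite mean satisfies $\mathbb E\tau=\mathbb E\,m(\Pi_\tau)$.*

*Proof.* Given $N$ and $\zeta$, the law of $X$ on $[0,t]$ has density $1/L_{t\wedge\Theta}$ with respect to its law under $\mathbb Q$. Averaging over $\zeta$ gives

$$
M_t:=\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_t}
=\sum_{n\le N_t}\frac{p(1-p)^{n-1}}{L_{T_n}}+\frac{(1-p)^{N_t}}{L_t}
=\mathbb E_{\mathbb Q}[A\mid\mathcal F_t].
$$

Thus $d\mathbb P=A\,d\mathbb Q$ on $\mathcal F_\infty$. As $A>0$, the time $\tau$ is also finite under $\mathbb Q$.

By Bayes' rule, the two terms of $M_t$ are $M_t\Pi_t$ and $M_t(1-\Pi_t)$. Splitting the series for $A$ at $\tau$ and using the strong Markov property, we obtain

$$
A=M_\tau\big(\Pi_\tau+(1-\Pi_\tau)A'\big),
$$

where, under $\mathbb Q$, $A'$ is a copy of $A$ independent of $\mathcal F_\tau$. Substituting this in $K(0)=\mathbb E_{\mathbb Q}[A\log A]$ yields

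$$
K(0)=\mathbb E\log M_\tau+\mathbb EK(\Pi_\tau).\tag{3.2}
$$

The formula for $M_t(1-\Pi_t)$ shows that

$$
\log M_\tau=-\rho N_\tau-\log L_\tau-\log(1-\Pi_\tau).
$$

Here $\log L_\tau=\mu W_\tau+2\kappa(\tau-\Theta)^+-\kappa\tau$. Wald's identities and (2.1) give

$$
\mathbb EN_\tau=\lambda\mathbb E\tau,\qquad \mathbb E\log L_\tau=\kappa\mathbb E\tau-2\kappa\,\mathbb E\Pi_\tau/\nu .
$$

Inserting these in (3.2) proves the claim. ∎

**Remark 3.1.** The function $m$ is convex. More precisely, for $\pi\in(0,1)$,

$$
(\kappa+\lambda\rho)(1-\pi)^2m''(\pi)=\mathbb E_{\mathbb Q}\frac1{\pi+(1-\pi)A}\in[1,1/\pi].\tag{3.3}
$$

*Proof.* Put $Y:=\pi+(1-\pi)A$. Since $A\log A$ is integrable, we may differentiate $K$ twice under the expectation. This gives

$$
(1-\pi)^2K''(\pi)=\mathbb E_{\mathbb Q}[(1-Y)^2/Y]=\mathbb E_{\mathbb Q}[1/Y]-1 .
$$

The bounds follow from $\mathbb E_{\mathbb Q}Y=1$ and $Y\ge\pi$. ∎

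### 3.1. Unobserved shocks

The same proofs apply to $\Pi^0$ and the filtration of $X$. One replaces $(1-p)^{N_t}$ by $e^{-\nu t}$, $\lambda\rho$ by $\nu$, and $A$ by

$$
A_0:=\int_0^\infty\nu e^{-\nu t}L_t^{-1}\,dt .
$$

Denote the resulting functions by $K_0$ and $m_0$. Since $\Pi^0$ is continuous, $\mathbb E\tau_0=m_0(b)$.

Dufresne's identity [4] states that, for $a>0$, the integral $\int_0^\infty e^{\mu W_t-at}dt$ has the law of $1/(\kappa\Gamma_{a/\kappa})$. Here $\Gamma_s$ is a gamma variable with shape $s$ and unit scale. Hence $A_0$ has the $\mathbb Q$-law of $\Lambda/\Gamma_{1+\Lambda}$, and (3.3) becomes

$$
w(\pi):=\nu(1-\pi)^2m_0''(\pi)=\frac{\Lambda}{1+\Lambda}\,\mathbb E\,\frac1{\pi+(1-\pi)\Lambda/\Gamma_{1+\Lambda}} .\tag{3.4}
$$

We also need the inverse of $\mathcal L_0$. Let $q(x):=(x/(1-x))^\Lambda e^{-\Lambda/x}$, so that $q'/q=\Lambda/(x^2(1-x))$. For $s$ continuous on $[0,1)$, define

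$$
G[s](\pi):=\frac1\nu\int_0^\pi\frac1{q(y)}\int_0^y\frac{s(x)}{1-x}\,q'(x)\,dx\,dy .\tag{3.5}
$$

Then $f=G[s]$ solves $\mathcal L_0f=s$, with $f(0)=0$ and $\nu f'(0)=s(0)$. It is the only solution that vanishes at $0$ and has a bounded derivative near $0$, because $1/q$ is unbounded. Dynkin's formula gives $\mathbb E\tau_0=G[1](b)$ for every threshold $b\in(0,1)$. Therefore $m_0=G[1]$.

**Lemma 3.1.** *On $(0,1)$ we have*

$$
\frac\Lambda{1+\Lambda}\le w<1,\qquad \pi w(\pi)\le\Lambda,\qquad -\frac2\Lambda\le w'\le0,\tag{3.6}
$$

$$
\pi^2(1-\pi)w'+\pi(2-\pi)w=\Lambda(1-w).\tag{3.7}
$$

*Moreover, $w(0)=1$ and*

$$
\frac\Lambda{1+\Lambda}\log\frac1\alpha\le\nu m_0(b)\le\log\frac1\alpha .\tag{3.8}
$$

*The function $m_1:=G[w]$ satisfies $\nu(1-\pi)^2|m_1''|\le1+2/\Lambda$.*

*Proof.* The right-hand side of (3.4) is convex in $\pi$. By Jensen's inequality it is smallest at $\pi=1$, so it is nonincreasing. The first two moments of $\Gamma_{1+\Lambda}$ give $w(0)=1$ and $w'(0)=-2/\Lambda$. The expectation in (3.4) is at most $1/\pi$. This proves (3.6).

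The equation $\mathcal L_0m_0=1$ reads $\nu m_0'=(1-\pi^2w/\Lambda)/(1-\pi)$. Differentiating it gives (3.7). The bounds (3.8) follow from (3.6) and

$$
\nu m_0(b)=b+\int_0^b\frac{b-x}{(1-x)^2}\,w(x)\,dx .
$$

For continuously differentiable $s$, an integration by parts in (3.5) shows that

$$
\nu(1-\pi)^2G[s]''(\pi)=\frac{\Lambda(1-\pi)}{\pi^2q(\pi)}\int_0^\pi\frac{q(x)}{(1-x)^2}\,\big[s(x)+(1-x)s'(x)\big]\,dx .
$$

Taking $s=1$, we see that the positive kernel on the right has mass $w(\pi)\le1$. Taking $s=w$ and using (3.6) gives the last claim. ∎

## 4. The minimal delay and a sharp bound on the saving

Put $d(\pi):=m(\pi)-\pi/\nu$ and $d_0(\pi):=m_0(\pi)-\pi/\nu$. By (2.1), $D_0(\alpha)=d_0(b)$. The corresponding formula with observed shocks fails only because $\Pi$ can jump over its threshold.

**Proposition 4.1.** *For all $\mu$, $\lambda$, $p$ and $\alpha<1-p$,*

$$
0\le D(\alpha)-d(1-\alpha)\le\frac{p^2}{8(1-p)(1-p-\alpha)(\kappa+\lambda\rho)} .\tag{4.1}
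$$

*Proof.* Proposition 3.1 and (2.1) give $D(\alpha)=\mathbb E\,d(\Pi_{\tau_*})$. The lower bound is Jensen's inequality. By (3.3), we may apply (2.2) to $d$ with $C=1/(r(\kappa+\lambda\rho))$. The lower bound on $r$ in Remark 2.2 completes the proof. ∎

To compare the observers directly, we evaluate functions built from $\mathcal L_0$ along the process $\Pi$. Let $\delta:=\rho/p-1$.

**Lemma 4.1.** *Let $(f,s)$ be $(m_0,1)$ or $(m_1,w)$. Then*

$$
\mathbb Ef(\Pi_{\tau_*})=\mathbb E\int_0^{\tau_*}\big[s(\Pi_t)+\delta\,\overline w_f(\Pi_t)\big]\,dt,\tag{4.2}
$$

*where $\overline w_f(\pi)$ is a weighted average of $\nu(1-x)^2f''(x)$ over $x\in(\pi,\mathbb S(\pi))$.*

*Proof.* By Taylor's formula,

$$
(\mathcal L-\mathcal L_0)f(\pi)=\int_\pi^{\mathbb S(\pi)}\frac{\mathbb S(\pi)-x}{p(1-x)^2}\;\nu(1-x)^2f''(x)\,dx .
$$

The first factor is nonnegative and integrates to $(\rho-p)/p=\delta$. Up to time $\tau_*$, the process $\Pi$ stays in $[0,\mathbb S(r)]$, where $f'$ and $f''$ are bounded. Since $\mathbb E\tau_*<\infty$, Dynkin's formula gives (4.2). ∎

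**Proposition 4.2.** *For all $\mu$, $\lambda$, $p$ and $\alpha<1-p$,*

$$
\mathbb E\tau_*\ge\frac p\rho\,\mathbb E\tau_0
\qquad\text{and}\qquad
\lambda\Delta(\alpha)\le\Big(\frac1p-\frac1\rho\Big)\log\frac1\alpha .\tag{4.3}
$$

*If $\alpha=(1-p)^n$ for an integer $n\ge2$, both inequalities become equalities in the limit $\mu\to0$.*

*Proof.* Convexity of $m_0$, Lemma 4.1 and the bound $w\le1$ give

$$
\mathbb E\tau_0=m_0(b)\le\mathbb E\,m_0(\Pi_{\tau_*})\le(1+\delta)\,\mathbb E\tau_* .
$$

This is the first inequality. It implies $\Delta(\alpha)\le(1-p/\rho)m_0(b)$, and the second follows from (3.8).

If $\alpha=(1-p)^n$, the rule $T_n$ has false alarm probability $\alpha$. By (2.1) and the optimality of $\tau_*$,

$$
\mathbb E\tau_*\le\frac n\lambda=\frac{\log(1/\alpha)}{\lambda\rho}.
$$

As $\mu\to0$, (3.8) shows that $\mathbb E\tau_0\to\log(1/\alpha)/(\lambda p)$. Both limits follow. ∎

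**Remark 4.1.** Let $V$ and $V_0$ be the minimal Bayes risks $\mathbb P\{\tau<\Theta\}+c\,\mathbb E(\tau-\Theta)^+$ of the two observers. These are the risks compared in Figure 1(b) of [8], at prior probability zero. If $\alpha_*$ and $\alpha_0$ are the false alarm probabilities of the respective Bayes rules, then

$$
c\,\Delta(\alpha_0)\le V_0-V\le c\,\Delta(\alpha_*).
$$

Indeed, each observer may use the variational solution at the other's false alarm level. Bounds on $\Delta$ therefore transfer to the Bayes risks.

## 5. The one-sixth law

We treat small $\varepsilon$ and $\varepsilon$ bounded away from zero by different methods, and then join the results.

### 5.1. Weak signals

Define

$$
\theta(\alpha,\Lambda):=\frac{\nu m_1(b)}{2b}
=\frac1{2b}\int_0^b\frac1{q(y)}\int_0^y\frac{w(x)}{1-x}\,q'(x)\,dx\,dy .\tag{5.1}
$$

By (3.4), this depends only on $\alpha$ and $\Lambda$. Write $\ell:=1+\log(1/\alpha)$.

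**Proposition 5.1.** *There is an absolute constant $C$ such that, for $p\le1/2$ and $\alpha<1-p$,*

$$
|\lambda\Delta(\alpha)-b\,\theta(\alpha,\Lambda)|\le C\ell\,(p+\varepsilon).
$$

*Proof.* All implied constants below are absolute. We have $\delta=p/2+O(p^2)$. By (3.8), both $\nu\mathbb E\tau_*$ and $\nu m_1(b)$ are at most $\nu m_0(b)\le\ell$. Put

$$
I:=\nu\,\mathbb E\int_0^{\tau_*}w(\Pi_t)\,dt .
$$

Apply (4.2) and (2.2) to $m_0$. By (3.6), $|\overline w_{m_0}-w|\le2p/\Lambda=2\varepsilon$. Hence

$$
\nu\Delta(\alpha)=\nu m_0(b)-\nu\mathbb E\tau_*=\delta I+O(p^2+p\varepsilon\ell).
$$

Now apply (4.2) and (2.2) to $m_1$. The last bound in Lemma 3.1 gives

$$
I=\nu m_1(b)+O\big(p(1+2/\Lambda)\ell\big)=\nu m_1(b)+O((p+\varepsilon)\ell).
$$

Substitute this in the previous display and divide by $p$. ∎

**Lemma 5.1.** *We have*

$$
0<\theta(\alpha,\Lambda)-\frac16\le\frac{\ell\Lambda}{6b}\Big(5+\log^+\frac2\Lambda\Big).
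$$

*Also, $\theta(\alpha,\Lambda)\le\log(1/\alpha)/(2b)$, with equality in the limit $\Lambda\to\infty$.*

*Proof.* Let

$$
u(\pi):=(1-\pi)\int_0^\pi\frac{1-w(x)}{x(1-x)}\,dx .
$$

Since $0<1-w(x)\le\min\{1,2x/\Lambda\}$, we have $0<u\le1+\log^+(2/\Lambda)$ on $(0,1)$. The derivatives are

$$
u'=\frac{1-w}\pi-\frac u{1-\pi},\qquad u''=-\frac{w'}\pi-\frac{1-w}{\pi^2(1-\pi)},
$$

and $u'$ is bounded near $0$. Eliminating $w'$ by (3.7), we find

$$
\kappa^{-1}\mathcal L_0u=(1-\pi)[(3-\pi)w-1]-\Lambda u .
$$

It follows that

$$
\mathcal L_0\Big(\frac u\kappa+\frac\pi\nu\Big)=3w-s,\qquad\text{where } s:=\pi(4-\pi)w+\Lambda u\ge0 .
$$

Applying $\nu G$ and evaluating at $b$ gives the exact relation

$$
6b\,\theta(\alpha,\Lambda)=b+\Lambda u(b)+\nu G[s](b).
$$

By (3.6), $s\le\Lambda(5+\log^+(2/\Lambda))$. The first claim now follows from (3.8) and the positivity of $G$. The second follows from (3.8) and $\frac{\Lambda}{1+\Lambda}m_0\le m_1\le m_0$. ∎

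Since $p=\varepsilon\Lambda$, Proposition 5.1 and Lemma 5.1 give the one-sixth law with a rate.

**Corollary 5.1.** *There is an absolute constant $C$ such that, for $\varepsilon\le1/2$, $\Lambda\le1$ and $\alpha<1-p$,*

$$
\Big|\lambda\Delta(\alpha)-\frac{1-\alpha}6\Big|\le C\ell\,\Big(\varepsilon+\Lambda\log\frac2\Lambda\Big).
$$

### 5.2. Stronger signals

Extend the arrival times to $(T_j)_{j\in\mathbb Z}$, with $T_0=0$ and independent exponential spacings of rate $\lambda$. Let $Z_t:=\mu B_t-\kappa|t|$, where $B$ is an independent two-sided Wiener process. With $\zeta$ independent of both, put

$$
H:=\mathbb E\log\sum_{j\in\mathbb Z}e^{Z_{T_j}},\qquad
H_p:=\mathbb E\log\sum_{j>-\zeta}(1-p)^je^{Z_{T_j}} .
$$

By scaling, $H$ depends only on $\varepsilon$. Writing $\gamma$ for Euler's constant, define

$$
g(\varepsilon):=\frac{H+\log\varepsilon-1-\gamma}{\varepsilon}.\tag{5.2}
$$

In Appendix B we show that $0\le H\le8/\varepsilon$, and that for every $\varepsilon_0>0$,

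$$
\lim_{p\to0}\ \sup_{\varepsilon\ge\varepsilon_0}\Big(|H_p-H|+\mathbb E_{\mathbb Q}\sqrt A+\mathbb E_{\mathbb Q}\sqrt{A_0}\Big)=0 .\tag{5.3}
$$

**Proposition 5.2.** *Fix $\alpha\in(0,1)$ and $\varepsilon_0>0$. As $p\to0$, we have $\lambda\Delta(\alpha)-b\,g(\varepsilon)\to0$, uniformly in $\varepsilon\ge\varepsilon_0$.*

*Proof.* Since $\mathbb E_{\mathbb Q}A=1$, we can write

$$
K(b)=\alpha K(0)+b\log b+\alpha\log\alpha+\eta,
$$

where

$$
\eta:=\mathbb E_{\mathbb Q}\Big[b\log\Big(1+\frac{\alpha A}b\Big)+\alpha A\log\Big(1+\frac b{\alpha A}\Big)\Big].
$$

The inequality $\log(1+x)\le\sqrt x$ gives $0\le\eta\le\mathbb E_{\mathbb Q}\sqrt A$. By (3.1),

$$
(\kappa+\lambda\rho)\,d(b)=b\Big[\log\frac b\alpha-K(0)+\frac1\Lambda-\frac\rho p\Big]+\eta .\tag{5.4}
$$

The same formula holds for $(\kappa+\nu)d_0(b)$, with $K_0(0)$ in place of $K(0)$, with $1$ in place of $\rho/p$, and with a remainder $\eta_0\in[0,\mathbb E_{\mathbb Q}\sqrt{A_0}]$.

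Next, $K(0)=\mathbb E\log A$. Take the term $n=\zeta$ out of the series for $A$ as a factor. Under $\mathbb P$,

$$
\log(L_\Theta/L_{\Theta+t})=\mu(W_\Theta-W_{\Theta+t})-\kappa|t|,\qquad t\ge-\Theta .
$$

The remaining series therefore has mean logarithm $H_p$. Since $\mathbb E\log L_\Theta=-1/\Lambda$ and $\mathbb E\zeta=1/p$,

$$
K(0)=\log p-\rho(1/p-1)+1/\Lambda+H_p .
$$

The law of $A_0$ gives $K_0(0)=\log\Lambda+1/\Lambda-\psi(1+\Lambda)$, where $\psi$ is the digamma function. With $h:=\log(b/(\alpha p))$, formula (5.4) and its counterpart become

$$
\lambda d(b)=\frac{b\,[h-\rho-H_p]+\eta}{\varepsilon+\rho},\qquad
\lambda d_0(b)=\frac{b\,[h+\log\varepsilon-1+\psi(1+\Lambda)]+\eta_0}{\varepsilon+p}.
$$

Replacing both denominators by $\varepsilon$ causes an error $O(p\,\varepsilon^{-2}(|\log p|+|\log\varepsilon|))$, which tends to zero uniformly in $\varepsilon\ge\varepsilon_0$. Also $\Lambda\le p/\varepsilon_0$ and $\psi(1)=-\gamma$. Hence (5.3) gives

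$$
\lambda(d_0(b)-d(b))-b\,g(\varepsilon)\to0
$$

uniformly. Finally, (4.1) shows that $\lambda(D(\alpha)-d(b))=O(p)$, uniformly in $\varepsilon$. ∎

The next lemma identifies $g$ and bounds it. Its proof is in Appendix A.

**Lemma 5.2.** *Let $f$ be the solution on $(0,\infty)$ of*

$$
x^2f''(x)=\frac{1-e^{-\varepsilon x}}\varepsilon\,f(x),\qquad f(0+)=1,\quad f(\infty)=0 .\tag{5.5}
$$

*Then $\varepsilon g(\varepsilon)=\lim_{x\searrow0}(f'(x)-\log x)-2\gamma$. For every $\varepsilon>0$, we have $g(\varepsilon)>0$ and*

$$
\frac16-\frac\varepsilon{30}\le g(\varepsilon)<\frac16 .\tag{5.6}
$$

Thus, for any fixed drift and arrival rate, the conditional saving tends as $p\to0$ to a limit strictly below $1/(6\lambda)$. The constant $1/6$ cannot be lowered.

### 5.3. The uniform formula

**Proposition 5.3.** *For every $\alpha\in(0,1)$,*

$$
\lim_{p\to0}\ \sup_{\mu\ne0,\ \lambda>0}\ \Big|\frac{\lambda\Delta(\alpha)}{1-\alpha}-\Big(g(\varepsilon)+\theta(\alpha,\Lambda)-\frac16\Big)\Big|=0 .
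$$

*Proof.* Fix $\varepsilon_0>0$. For $\varepsilon\le\varepsilon_0$, Proposition 5.1 and (5.6) bound the absolute value by $C\ell(p+\varepsilon_0)/b+\varepsilon_0/30$. For $\varepsilon\ge\varepsilon_0$ we have $\Lambda\le p/\varepsilon_0$, so it tends to zero uniformly by Proposition 5.2 and Lemma 5.1. Let $p\to0$ and then $\varepsilon_0\to0$. ∎

## Appendix A: On the function $g$

### A.1. The differential equation

Choose the time unit so that $\kappa=1$ and $\lambda=1/\varepsilon$. Put

$$
Y:=\varepsilon\sum_{j\ge1}e^{Z_{T_j}},\qquad f(x):=\mathbb Ee^{-xY},\qquad \Psi(x):=\frac{1-e^{-\varepsilon x}}\varepsilon .
$$

We have $Y=e^{Z_{T_1}}(\varepsilon+Y')$, where $Y'$ is a copy of $Y$ independent of $Z_{T_1}$. The process $xe^{Z_t}$, $t\ge0$, has generator $x^2d^2/dx^2$. Its resolvent equation gives $f-\varepsilon x^2f''=e^{-\varepsilon x}f$, which is the equation in (5.5).

Since $0<Y<\infty$, the boundary conditions hold, and $xf'(x)\to0$ as $x\to\infty$. The solution of (5.5) is unique by the maximum principle.

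As $0\le f''\le1/x$, we have $1-f(x)=O(x|\log x|)$ near $0$. Then $f''-1/x=O(|\log x|)$ is integrable there, so the limit

$$
k:=\lim_{x\searrow0}(f'(x)-\log x)
$$

exists. The two halves of the series defining $H$ are independent copies of $Y/\varepsilon$. Frullani's formula $\log y=\int_0^\infty(e^{-x}-e^{-xy})x^{-1}dx$ therefore gives

$$
H+\log\varepsilon=\int_0^\infty\frac{e^{-x}-\Psi'(x)f(x)^2}x\,dx .
$$

The equation $x^2f''=\Psi f$ makes the second term an exact derivative:

$$
\frac{\Psi'f^2}x=\Big(\frac{\Psi f^2}x-x(f')^2+ff'\Big)' .
$$

The bracket vanishes at infinity and equals $1+\log x+k+o(1)$ as $x\searrow0$. Since $\int_x^\infty e^{-y}y^{-1}dy=-\log x-\gamma+o(1)$, we obtain $H+\log\varepsilon=1+k-\gamma$. By (5.2), $\varepsilon g(\varepsilon)=k-2\gamma$, which is the first assertion of Lemma 5.2.

### A.2. The bounds (5.6)

With $\mathsf K_1$ denoting the modified Bessel function, let

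$$
f_0(x):=\int_0^\infty e^{-y-x/y}\,dy=2\sqrt x\,\mathsf K_1(2\sqrt x).
$$

It satisfies $xf_0''=f_0$ and $f_0(0)=1$, and $f_0'(x)=\log x+2\gamma+o(1)$ as $x\searrow0$. For $a\ge0$, apply the classical Möbius change of variable

$$
f_a(x):=(1+ax)\,f_0\Big(\frac x{1+ax}\Big).
$$

Then $f_a''=f_a/(x(1+ax)^3)$. Near $0$,

$$
f_a=1+O(x|\log x|),\qquad f_a'=\log x+2\gamma+a+o(1).
$$

At infinity, $f_a=O(x)$ and $f_a'=O(1)$. The Wronskian $f_a'f-f_af'$ thus tends to $2\gamma+a-k$ at $0$ and to zero at infinity. Integrating its derivative, we get

$$
\varepsilon g(\varepsilon)-a=\int_0^\infty\Big[\frac1{(1+ax)^3}-\frac{1-e^{-\varepsilon x}}{\varepsilon x}\Big]f(x)f_a(x)\,\frac{dx}x .\tag{A.1}
$$

*The upper bound.* Take $a=\varepsilon/6$. It suffices to show that

$$
\frac{1-e^{-v}}v>\Big(1+\frac v6\Big)^{-3}\qquad\text{for all }v>0 .
$$

With $P(v):=(1+v/6)^3$, this is equivalent to $e^v(P(v)-v)>P(v)$. Expanding the left-hand side gives

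$$
e^v(P(v)-v)=\sum_{n\ge0}\Big[\frac{(n-3)(n-4)}{12}+\frac{n(n-1)(n-2)}{216}\Big]\frac{v^n}{n!}.
$$

The terms with $n\le3$ sum to $1+v/2+v^2/12+v^3/216=P(v)$, and all later terms are positive. Hence $g(\varepsilon)<1/6$.

*The lower bounds.* Taking $a=0$ in (A.1) gives

$$
g(\varepsilon)=\int_0^\infty\frac{e^{-\varepsilon x}-1+\varepsilon x}{(\varepsilon x)^2}\,f(x)f_0(x)\,dx>0 .
$$

We have $f\ge f_0$. Otherwise $f-f_0$ would have a negative interior minimum, at which $x^2(f-f_0)''=\Psi f-xf_0<0$ because $\Psi(x)\le x$. This is impossible.

The fraction in the integral is positive and at least $1/2-\varepsilon x/6$. Therefore

$$
g(\varepsilon)\ge\frac12\int_0^\infty f_0^2\,dx-\frac\varepsilon6\int_0^\infty xf_0^2\,dx .
$$

By the integral formula for $f_0$, these two integrals are the first and second moments of $E_1E_2/(E_1+E_2)$, where $E_1,E_2$ are independent standard exponential variables. This ratio has the law of $U(1-U)\Gamma_2$, with $U$ uniform on $(0,1)$ and independent of $\Gamma_2$. Its moments are $1/3$ and $1/5$, which proves (5.6). ∎

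## Appendix B: Other proofs

*Proof of (5.3) and of the bound on $H$.* Put $e_j:=e^{Z_{T_j}}$. Since $\mathbb Ee^{Z_t/2}=e^{-\kappa|t|/4}$,

$$
\mathbb E\sqrt{e_j}=\beta^{|j|},\qquad\text{where }\beta:=\frac1{1+\varepsilon/4}.
$$

For $x_j\ge0$ we have

$$
\log\Big(1+\sum x_j\Big)\le\Big(\sum x_j\Big)^{1/2}\le\sum\sqrt{x_j}.
$$

This gives $0\le H\le2\sum_{j\ge1}\beta^j=8/\varepsilon$ and $\mathbb E_{\mathbb Q}\sqrt A\le4\sqrt p/\varepsilon$. Also,

$$
\mathbb E_{\mathbb Q}\sqrt{A_0}\le\sqrt\Lambda\,\mathbb E\,\Gamma_1^{-1/2}\le2\sqrt{p/\varepsilon}.
$$

Let $\Sigma$ and $\Sigma_p$ be the series in the definitions of $H$ and $H_p$. Both are at least $1$. For every integer $J\ge1$,

$$
\Sigma_p\le e^{\rho J}\,\Sigma\,\Big(1+\sum_{j<-J}e^{\rho|j|}e_j\Big),\qquad
\Sigma\le e^{\rho J}\,\Sigma_p\Big(1+\sum_{j>J}e_j+\sum_{j\le-\zeta}e_j\Big).
$$

Take logarithms and expectations, and use $\mathbb P\{\zeta\le j\}\le pj$. We obtain

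$$
|H_p-H|\le\rho J+\sum_{j>J}(\beta e^{\rho/2})^j+p\sum_{j\ge1}j\beta^j .
$$

For $\varepsilon\ge\varepsilon_0$, the number $\beta$ is bounded away from $1$. Letting $p\to0$ and then $J\to\infty$ completes the proof. ∎
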